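# The Price of Sampling in Interactive Submodular Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guillory and Bilmes gave a greedy algorithm for interactive submodular set cover with approximation ratio $1+\ln(\alpha|H|)$, and suggested sampling from the hypothesis class $H$ when it is too large to list. We show that sampling cannot preserve this guarantee, even with an oracle for the least covered consistent hypothesis. If each hypothesis permits one response to each question, the best ratio obtainable with polynomially many oracle calls is $\Theta(\ln^2|H|/(\ln\ln|H|)^3)$. If several responses are permitted, an algorithm with $|Q|$ available questions can inspect $|H|/|Q|$ hypotheses and still have ratio $|Q|^{1-\epsilon}$, while ratio $|Q|$ is trivial.

## 1 Introduction

Suppose an advertiser wants to reach a hidden group of fifty people in a social network. Each ad gives some exposure to the recipient's neighborhood and reveals whether the recipient is in the group. The advertiser wants the group to receive exposure $\alpha$ using few ads.

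Guillory and Bilmes [8] introduced interactive submodular set cover to model such tasks. Their greedy algorithm is within a factor $1+\ln(\alpha|H|)$ of optimal, where $H$ is the class of possible groups. This guarantee is meaningful even when $H$ is exponentially large, as it is here. The algorithm, however, sums over $H$ at every step. As future work they proposed estimating this sum by sampling.

We determine how much of the guarantee survives. We allow arbitrary algorithms, with exact samples from any version space and an oracle that finds the least covered hypothesis in it.

When the target determines the responses, the optimal ratio with polynomially many calls is
$$\Theta\!\left(\frac{\ln^2|H|}{(\ln\ln|H|)^3}\right).$$
Recovering the greedy ratio up to a constant takes $\exp((\ln|H|)^{1/2\pm o(1)})$ calls, up to polynomial factors. The loss arises because an algorithm can be made to solve many covering problems in succession, overpaying for each, while the optimal strategy solves only one. We also give a polynomial time algorithm with ratio $O(\ln(\alpha|H|)\ln|H|/\ln\ln|H|)$.

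The model of [8] also lets an adversary choose among several valid responses. In that case we show that no algorithm does substantially better than asking questions in order of cost, unless it inspects a $1/|Q|$ fraction of the entire class.

## 2 Background

### 2.1 Interactive Submodular Set Cover

An instance has a set $Q$ of $n$ questions with positive costs $c(q)$, a response set $R$, a class $H$ of $N\ge16$ hypotheses, and a positive integer threshold $\alpha$. Each hypothesis $h$ has a nonempty set $q(h)\subseteq R$ of valid responses to each question. It also has a monotone submodular objective $F_h:2^{Q\times R}\to\mathbb Z_{\ge0}$.

Asking $q$ yields an adversarially chosen member of $q(h^*)$, where $h^*\in H$ is an unknown target. The set $\hat S$ of question-response pairs received must eventually satisfy $F_{h^*}(\hat S)\ge\alpha$. We assume that some strategy guarantees this, and write $\mathrm{OPT}$ for the least worst case cost of such a strategy.

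For $S\subseteq Q\times R$, the version space $V(S)$ consists of the hypotheses for which every pair in $S$ is valid. We call $h$ *live* for $S$ if $h\in V(S)$ and $F_h(S)<\alpha$. We call $S$ *complete* if no hypothesis is live for it. Supersets of complete sets are complete.

A *table* is a map $T:Q\to R$, and $T(A)=\{(q,T(q)):q\in A\}$. An instance is *single-valued* if $|q(h)|=1$ for all $q$ and $h$. Each hypothesis then has a table $T_h$.

### 2.2 The Greedy Guarantee

Let $G_h(S)=\alpha-F_h(S)$ if $h$ is live for $S$, and $G_h(S)=0$ otherwise. The algorithm of [8] greedily decreases $\sum_hG_h(\hat S)$. We use two facts from its analysis.

**Fact 1** [8]. *The function $\alpha-G_h$ is monotone and submodular.*

**Fact 2** [8]. *For every table $T$, whether or not it belongs to a hypothesis, there is $A\subseteq Q$ with $c(A)\le\mathrm{OPT}$ such that $T(A)$ is complete.*

Related guarantees for adaptive covering [6, 12, 14] assume an explicit list of hypotheses or access to marginal gains computed over the whole class. We know of no earlier bounds for general learning and covering under the access described next.

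## 3 Problem Statement

> **Implicit Interactive Submodular Set Cover**
>
> **Given:** $Q,R,c,\alpha,N$, and two oracles that accept any $S\subseteq Q\times R$:
> - $\mathsf{Sample}(S)$ returns a uniformly random member of $V(S)$.
> - $\mathsf{Worst}(S)$ returns a uniformly random minimizer of $F_h(S)$ over $V(S)$.
>
> **Repeat:** Call an oracle, or ask a question and pay its cost.
>
> **Objective:** Reach $F_{h^*}(\hat S)\ge\alpha$ at low cost with few calls.

Both oracles report when $V(S)$ is empty. A returned hypothesis comes with its response sets and its objective. The set $S$ may be hypothetical, so an algorithm can rehearse a plan before paying for it. One call to $\mathsf{Worst}$ decides whether $S$ is complete, which is the stopping test of the greedy algorithm.

An algorithm has *ratio* $\rho$ if, for every instance, target and choice of responses, with probability at least $2/3$ it covers the target and spends at most $\rho\cdot\mathrm{OPT}$. Our algorithms in fact always end with a complete set. We write $\mathrm{poly}$ for a polynomial in $n,|R|,\ln N,\ln\alpha$. Running time counts arithmetic operations, objective evaluations and oracle calls.

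Ratio $n$ is always available with $n+1$ calls. Ask the questions in order of cost until $\hat S$ is complete. By Fact 2, no question costing more than $\mathrm{OPT}$ is asked.

### 3.1 Connection to Implicit Hitting Set

When $|R|=1$ and $\alpha=1$, $\mathsf{Worst}$ is the oracle of the implicit hitting set problem [4]. For $|R|=1$ and any $\alpha$, Lemma 2 below gives ratio $O(\ln(\alpha N))$ in polynomial time. Covering alone therefore loses only a constant relative to the greedy bound.

Lemma 1 is in the spirit of Clarkson's sampling method [5]. Lemma 2 builds on Wolsey's inequalities [13] and on the round-or-separate approach that Gupta and Levin [9] used with them.

### 3.2 Connection to Active Learning

In exact learning the greedy gains are fractions of the version space, and estimating them by sampling is standard [2, 7]. This works because every consistent hypothesis matters until learning ends. With covering, the live hypotheses may be a tiny part of the version space.

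Our algorithms borrow two ideas from query learning. One is to plan against the majority table [11]. The other is to ask informative questions first, so that a later disagreement with the majority eliminates many hypotheses [3].

### 3.3 Connection to Online Learning with Oracles

Hazan and Koren [10] and Attias, Hanneke and Ramaswami [1] prove lower bounds for online learning with optimization oracles. As in [1], we hide later parts of an instance behind nested secrets. Those results concern regret and mistakes on a sequence chosen by an adversary. Here the algorithm chooses the questions, and our lower bounds hold even if it knows the responses of every hypothesis.

## 4 Example

Let $H$ consist of all groups of $g$ users, with membership responses. Let $F_h(S)=\sum_{v\in h}f_v(S)$, where the submodular function $f_v$ measures the exposure of user $v$. Both oracles are easy to implement. $\mathsf{Sample}$ extends the known members with random eligible users, and $\mathsf{Worst}$ extends them with the least exposed eligible users.

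Now take $\alpha=1$. Suppose all responses have been negative and half of the eligible users have been reached. A random consistent group is live with probability at most $2^{-g}$. Sampled greedy gains are then likely to be zero, although the task is unfinished.

Our hard instances arrange the rare live hypotheses in levels, so that $\mathsf{Worst}$ shows only the lowest live level. To see further, the algorithm must present a set that disposes of this level without disposing of the later ones. Finding such a set requires many of the target's responses, and these must be paid for. A strategy that knows the instance instead uses a few questions to locate the one level that matters.

## 5 Approximation Guarantees

All instances in this section are single-valued. One call detects $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$.

It suffices to give a procedure that takes a budget $B$, spends at most $\rho B$, and reaches a complete set with probability at least $2/3$ when $B\ge\mathrm{OPT}$. We run it afresh for each power of two lying in some interval $[c(q),2nc(q)]$, in increasing order, until it succeeds. If it never does, we ask every question. Since $\mathrm{OPT}$ is a sum of at most $n$ costs, one of these budgets lies in $[\mathrm{OPT},2\mathrm{OPT})$, and the ratio is at most $4\rho$. Below we assume $B\ge\mathrm{OPT}$.

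### 5.1 Few Oracle Calls

We first find a random cover for a fixed table that fails very rarely.

**Lemma 1.** *Let $T$ be a table, $j\ge1$ an integer and $M=N^{1/j}$. With $O(nM^3/\delta)$ calls and no questions we can find, with probability at least $1-\delta$, a distribution $\mathcal D$ on question sets of cost at most $B$ such that for independent $A_1,\dots,A_j\sim\mathcal D$,*
$$\Pr[\,T(A_1\cup\dots\cup A_j)\text{ is not complete}\,]\le\frac1{4M}.\tag{1}$$

*Proof.* Start with the family $\mathcal C$ of all question sets of cost at most $B$. In each round draw $A_1,\dots,A_j$ uniformly from $\mathcal C$ and call $\mathsf{Worst}(T(\bigcup_iA_i))$. If it returns a live $h$, delete from $\mathcal C$ every $A$ such that $h$ is live for $T(A)$. By Fact 2, $\mathcal C$ never becomes empty.

Let $\theta=1/(8M^2)$. The probability that some hypothesis is live for all $j$ draws, but for less than a $\theta$ fraction of $\mathcal C$, is at most $N\theta^j\le1/(8M)$. Call a round bad if the uniform distribution on $\mathcal C$ violates (1) at its start. A bad round thus deletes at least a $\theta$ fraction of $\mathcal C$ with probability at least $1/(8M)$.

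Since $|\mathcal C|\le2^n$, there are at most $n/\theta$ such deletions. The expected number of bad rounds is therefore at most $64nM^3$. Run $\lceil64nM^3/\delta\rceil$ rounds and output the distribution used in a uniformly random round. ∎

**Theorem 1.** *For $\sqrt{\ln N}\le k\le\ln N$, there is an algorithm for single-valued instances that makes $N^{1/k}\,\mathrm{poly}$ calls and has ratio*
$$O\!\left(\frac{k^2}{\ln(2k^2/\ln N)}\right).$$

*Proof.* Set
$$j=\lceil3k\rceil,\quad M=N^{1/j},\quad p_0=\frac{\ln N}{2j^2},\quad\eta=\frac{\sqrt{p_0}}3,\quad s=\lceil1/p_0\rceil,\quad\gamma=\min\Big(1,\frac s{2j}\Big).$$
Then $p_0\le1/18$ and $s=O(j)$. Repeat the following epoch until $\hat S$ is complete.

1. By sampling, estimate within $\eta$ the fraction of $V(\hat S)$ giving each response to each question. Let $T(q)$ be the response with the largest estimate.
2. If this largest estimate is at most $1-2\eta$ for some $q$ with $c(q)\le B$, ask $q$ and end the epoch.
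3. Otherwise obtain $\mathcal D$ for $T$ from Lemma 1. Ask the questions in $s$ independent draws from $\mathcal D$. With probability $\gamma$, ask those in $2j$ further draws.

We arrange that the estimates and Lemma 1 each fail with probability at most $\delta$, and count only epochs before the first failure.

Step 2 multiplies $|V(\hat S)|$ by at most $1-\eta$, so it is used at most $\ln N/\eta$ times. An epoch reaching step 3 has expected cost at most $2sB$. Say that a draw *deviates* if it contains a question on which $T$ and $T_{h^*}$ differ, and let $p$ be the probability of this under $\mathcal D$. There are two cases.

- **$p>p_0$.** With probability at least $1/2$, one of the $s$ draws deviates. This multiplies $|V(\hat S)|$ by at most $3\eta=\sqrt{p_0}$. The expected number of such epochs is at most $4\ln N/\ln(1/p_0)$.

- **$p\le p_0$.** If the $2j$ further draws are made, then with probability at least $1/2$ at least $j$ of them do not deviate. Given this, the first $j$ such draws are independent samples from $\mathcal D$ conditioned on not deviating. Since $(1-p)^j\ge e^{-2pj}\ge1/M$, inequality (1) shows that they fail to give a complete set with probability at most $1/4$. The epoch therefore finishes the task with probability at least $3\gamma/8$. The expected number of such epochs is at most $3/\gamma$.

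The expected cost is at most
$$B\left(\frac{3\ln N}{\sqrt{p_0}}+\frac{8s\ln N}{\ln(1/p_0)}+\frac{6s}\gamma\right)=O\!\left(\frac{Bj^2}{\ln(1/p_0)}\right).$$
Here we used $\ln N=2p_0j^2$, $\sqrt{p_0}\ln(1/p_0)\le1$ and $s/\gamma=O(j)$. The expected number of epochs is polynomial in $\ln N$.

Abort before either quantity exceeds twenty times its bound. Choose an inverse polynomial $\delta$ so that any failure has probability at most $1/10$ in total. The procedure then succeeds with probability at least $4/5$. Finally, $M^3\le N^{1/k}$ gives the bound on calls. ∎

### 5.2 Polynomial Time

Lemma 1 makes few calls but may take exponential time. Submodularity gives an efficient substitute, which also handles many tables at once.

**Lemma 2.** *Let $\mathcal T$ be a set of $m$ distinct tables of hypotheses. In time $m^3\,\mathrm{poly}/\delta$ and with no questions we can find, with probability at least $1-\delta$, a deterministic strategy that reaches a complete set at cost $O(B\ln(\alpha N))$ against every $T\in\mathcal T$.*

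*Proof.* Let $P$ consist of the vectors $x\in[0,1]^{\mathcal T\times Q}$ with $\sum_qc(q)x^T_q\le B$ for every $T$, and with $x^T_q=0$ whenever $c(q)>B$.

For $h$ live for $S$, put $g(q,r)=1-G_h(S+(q,r))/G_h(S)\in[0,1]$. For $T_1,T_2\in\mathcal T$ consider
$$\sum_q b_q\min(x^{T_1}_q,x^{T_2}_q),\qquad b_q=\begin{cases}g(q,T_1(q))&\text{if }T_1(q)=T_2(q),\\1&\text{otherwise.}\end{cases}\tag{2}$$
Let $x^*\in P$ indicate the questions that an optimal strategy asks against each table. Then (2) is at least $1$ at $x^*$. Indeed, if the two runs diverge, they do so at a question asked in both. Otherwise they reach the same complete set, and Fact 1 applies. Say that $x$ *passes* $(h,S)$ if (2) is at least $3/4$ for all $T_1,T_2$.

*Rounding.* Given $x\in P$, define a randomized strategy starting from $S=\emptyset$. At any time let $\mathcal T'$ be the set of tables consistent with $S$. Let $T_0(q)$ be their most common response to $q$, let $\mu_q$ be the fraction that disagree with it, and let $\bar x$ be the average of $x^T$ over $\mathcal T'$. Perform $J=\lceil4n\ln(8\alpha Nm^2)\rceil$ steps of the following form.

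1. While some $q$ with $c(q)\le B$ has $\mu_q\ge c(q)/(8B)$, ask it.
2. Choose $q\in Q$ uniformly and ask it with probability $\bar x_q$.

Suppose the responses come from $T\in\mathcal T$. A question in part 1 multiplies $|\mathcal T'|$ by at most $1-\mu_q$, so these questions cost at most $8B\ln m$ in total. Each use of part 2 costs at most $B$ and has conditional mean cost at most $B/n$. Their total cost $C$ therefore satisfies $\mathbb E\,e^{C/B}\le e^{2J/n}$. Hence $C\le B(2J/n+\ln(8m))$ except with probability $1/(8m)$. Both bounds are $O(B\ln(\alpha N))$, since $m\le N$.

Now fix $h$, and suppose that at the start of part 2 it is live and $x$ passes $(h,S)$. Average (2) over independent uniform $T_1,T_2\in\mathcal T'$. A term with $T_1(q)\ne T_0(q)$ is at most $x_q^{T_2}$, so such terms contribute at most $\sum_q\mu_q\bar x_q\le1/8$. The same holds with $T_1$ and $T_2$ exchanged. Consequently
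$$\sum_q\bar x_q\,g(q,T_0(q))\ge\frac12.$$
A response other than $T_0(q)$ at least halves $\mathcal T'$. So whatever the response, asking $q$ multiplies $\Phi=|\mathcal T'|\,G_h(S)$ by at most $1-g(q,T_0(q))/2$. In expectation the step multiplies $\Phi$ by at most $1-1/(4n)$.

Initially $\Phi\le m\alpha$, and $\Phi\ge1$ while $h$ is live. The probability that $h$ stays live and $x$ passes at every step is thus at most $m\alpha e^{-J/(4n)}\le1/(8Nm)$.

*Finding $x$.* Start with $x=0$. In each trial, fix fresh random choices for the strategy, simulate it against every table, and call $\mathsf{Worst}$ at the end of each run. Return the strategy if all runs are complete and obey the cost bound. If a live hypothesis $h$ is returned, check (2) for $h$ at every step of that run.

By a union bound over tables and hypotheses, with probability at least $3/4$ a trial returns a strategy or finds an expression (2) below $3/4$. In the latter case, replace each minimum by the coordinate attaining it at $x$. This gives a vector $a$ with
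$$\|a\|^2\le n,\qquad a\cdot x<3/4,\qquad a\cdot x^*\ge1.$$
Replace $x$ by the Euclidean projection of $x+a/(4n)$ onto $P$. This decreases $\|x-x^*\|^2$ by at least $1/(8n)-1/(16n)=1/(16n)$, so there are at most $16n^2m$ updates. Each trial takes time $m^2\,\mathrm{poly}$, and $O(n^2m/\delta)$ trials suffice by Markov's inequality. ∎

**Theorem 2.** *For $1\le k\le\ln N$, there is an algorithm for single-valued instances with running time $N^{1/k}\,\mathrm{poly}$ and ratio $O(k\ln(\alpha N))$.*

*Proof.* Let $j=\lceil3k\rceil$ and $\delta=1/(10j)$. We run at most $j$ phases. A phase draws $\lceil N^{1/j}(n+\ln(1/\delta))\rceil$ samples from the current version space $V$ and applies Lemma 2 to their tables. It runs the resulting strategy, stopping early if the responses contradict every sampled table. The questions asked form a prefix of the run against some sampled table, so the phase costs $O(B\ln(\alpha N))$.

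There are $2^n$ subsets $S$ of $T_{h^*}(Q)$. With probability at least $1-\delta$, each one with $|V\cap V(S)|\ge N^{-1/j}|V|$ is consistent with some sample. The phase then either reaches a complete set or leaves fewer than $N^{-1/j}|V|$ hypotheses. The second outcome cannot occur $j$ times. The total failure probability is at most $2j\delta=1/5$. ∎

## 6 Negative Results

For the lower bounds we give the algorithm more power. The names and response sets of all hypotheses are public, and an oracle $\mathsf{Read}(h)$ reveals $F_h$ for any name $h$. This subsumes $\mathsf{Sample}$, as well as sampling from any other distribution the algorithm can specify. Computation is unrestricted.

Our instances have two kinds of hypotheses. An *idle* hypothesis has $F_h\equiv\alpha$. An *active* hypothesis has a *level* $j\in\{1,\dots,\alpha\}$ and a set of pairs called its *trigger*. Its objective is $\alpha$ if $S$ meets the trigger and $j-1$ otherwise. These functions are monotone and submodular.

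We implement $\mathsf{Worst}$ by drawing a fresh random order on the names and returning the first minimizer. This lets us compare the true instance with a simpler one.

**Lemma 3.** *Let $I$ and $I'$ be such instances with the same names and response sets. Suppose $I'$ has no active hypothesis above level $i$, and every active hypothesis of $I$ of level at most $i$ has the same objective in $I'$. Then a call, made with the same random order, has the same answer in both unless*

1. *the hypothesis returned in $I'$ has a different objective in $I$, or*
2. *the call is $\mathsf{Worst}(S)$, and $S$ is complete in $I'$ but not in $I$.*

*Proof.* The claim is clear for $\mathsf{Read}$, and for sets complete in both instances. Otherwise, if neither exception occurs, $I'$ returns a live $h$ of some level $j\le i$, and $h$ has the same objective in $I$. Any hypothesis with value at most $j-1$ in $I$ has level at most $i$, so it has the same value in $I'$. Hence $h$ is also the first minimizer in $I$. ∎

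In each proof below we analyze a *simulated run*. Its questions receive their true responses, but its oracle calls are answered from an instance $I'$ that changes as the run proceeds. With shared randomness, the true and simulated runs agree until an exception in Lemma 3 occurs.

### 6.1 Single-Valued Responses

We show that an algorithm must work through about $k/\ln k$ levels and pay about $k\cdot\mathrm{OPT}$ for each.

**Theorem 3.** *There is a constant $k_0$ such that, for $k_0\le k\le\ln N$, every algorithm making at most $N^{1/k}$ calls has ratio $\Omega(k^2/\ln k)$. This holds on single-valued instances with unit costs, binary responses, $\alpha\le k$ and $n\le\ln^3N$.*

*Proof.* Set
$$d=\Big\lceil\frac{300\ln N}k\Big\rceil,\quad u=\Big\lfloor\frac k{2000}\Big\rfloor,\quad\ell=\Big\lfloor\frac k{2000\ln k}\Big\rfloor,\quad w=2\ell u,\quad\alpha=\ell+1.$$

*Public data.* There are $\ell$ blocks of questions, each with $d$ rows of $w$ questions. Thus $n=\ell dw\le\ln^3N$. Also divide each block arbitrarily into $\ell$ cells of size $2ud$. Let $\mathcal E_j$ consist of the sets of size $ud$ that lie within one cell of block $j$. Any set containing at most half of the block is disjoint from some member of $\mathcal E_j$.

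A *key* for a block marks at most one question in each row. It is *full* if it marks one in every row. A sequence of keys $y=(y_1,\dots,y_\ell)$ defines the table that answers $1$ exactly on marked questions.

For each $y$ there are hypotheses $(y,j,E)$ for $j\le\ell$ and $E\in\mathcal E_j$, and one hypothesis $(y,\ell+1)$. All of these have table $y$. Since $w+1\le k^2$ and $d\le301\ln N/k$, their number is at most
$$(w+1)^{d\ell}\,(\ell^24^{ud}+1)\le N^{0.301}\cdot2\ell^2N^{0.21}\le N.$$
Pad the class to size $N$ with idle hypotheses that always answer $0$.

*Hidden data.* Choose the following uniformly and independently: a full key $X_j$ for each block, a subset $Z_j$ of each block of size $dw/u=2d\ell$, and a question $z\in Q$.

The hypothesis $(y,j,E)$ is active exactly when

- $y_t=X_t$ for all $t<j$,
- $y_j$ is not full, and
- $E\cap Z_j\ne\emptyset$.

It then has level $j$ and trigger $E\times\{0,1\}$. The target is $(X,\ell+1)$, which has level $\ell+1$ and trigger $\{z\}\times\{0,1\}$. All other hypotheses are idle.

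*The optimal cost.* Ask the marked questions of $X_1,X_2,\dots$ in order. Suppose the first $0$ appears in block $j$. Active hypotheses of lower levels have been eliminated, because their own keys are not full. Those of higher levels have been eliminated by the $0$. Asking $Z_j$ covers level $j$. If no $0$ appears, ask $z$. Hence $\mathrm{OPT}\le3d\ell$.

We show that an algorithm stopped after $\tau=n/500$ questions covers the target with probability less than $1/5$. This proves the theorem, since $\tau/(3d\ell)=w/1500=\Omega(k^2/\ln k)$.

*The simulated run.* A row is *exposed* once its marked question, or at least $w/4$ of its questions, have been asked. A block is *unlocked* once at least $d/10$ of its rows are exposed. Let $i$ be the first locked block, and end the run if there is none.

Define $I'$ by making all levels above $i$ idle and dropping the condition $E\cap Z_j\ne\emptyset$. This instance depends only on $X_1,\dots,X_{i-1}$. In particular, the simulated run is independent of $z$ and of every $Z_j$.

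Let the *view* consist of the algorithm's coins, the random orders drawn so far, the responses so far, and the keys of unlocked blocks. Every simulated oracle answer is a function of the view. Given the view, the marks in unexposed rows of locked blocks are therefore independent. Each is uniform over the more than $3w/4$ unasked questions of its row.

Say that a set $S$ *tests* a row if it contains a response $1$ in the row or mentions more than $3w/8$ of the row's questions. If $S$ is determined by the view, it agrees with $X_i$ on a tested, unexposed row with probability at most
$$\max\Big(\frac4{3w},\ \frac{5w/8}{3w/4}\Big)=\frac56.$$
Fewer than $d/10$ rows of block $i$ are exposed. So if $S$ tests at least $d/5$ of its rows,
$$\Pr[S\text{ agrees with }X_i\text{ on block }i\mid\text{view}]\le(5/6)^{d/10}\le e^{-d/60}.\tag{3}$$

*Exceptions.* The first exception can occur in two ways. The returned hypothesis may be active in $I'$ but have $E\cap Z_j=\emptyset$. This has probability at most $(1-1/u)^{ud}\le e^{-d}$. Or it may be active in $I$ above level $i$, which requires $y_i=X_i$. A full key tests every row, so (3) bounds this probability by $e^{-d/60}$.

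In the second exception, some hypothesis above level $i$ is live for $S$ in $I$. Its table $y$ agrees with $S$ and begins with $X_1,\dots,X_i$. We claim that $S$ tests at least $d/5$ rows of block $i$.

If not, $S$ mentions at most $\frac d5w+\frac{4d}5\cdot\frac{3w}8=\frac{dw}2$ questions of the block, so it avoids some $E\in\mathcal E_i$. Form $y'$ from $y$ by keeping in block $i$ only the marks on which $S$ contains a response $1$. Then $y'_i$ is not full and $y'$ agrees with $S$. So $(y',i,E)$ is live for $S$ in $I'$, a contradiction. Thus (3) bounds the second exception too.

Since $e^{d/60}\ge N^{5/k}\ge e^4N^{1/k}$, the probability of any exception is at most $3N^{1/k}e^{-d/60}\le3e^{-4}<0.06$.

*Progress.* A question in an unexposed row of a locked block finds the mark with probability at most $4/(3w)$. Exposing a row in the other way takes at least $w/4$ questions. The expected number of rows exposed while their block is locked is therefore at most $16\tau/(3w)$. Unlocking every block requires $\ell d/10$ such rows, so it has probability at most $160\tau/(3n)<0.11$.

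Finally, the simulated run asks $z$ with probability at most $\tau/n=0.002$. The target is covered only if $z$ is asked, so the true run succeeds with probability less than $0.06+0.11+0.002<1/5$. ∎

**Corollary 1.** *The following hold for single-valued instances, with constants that may depend on $\epsilon$ and on the polynomial.*

1. *With $\mathrm{poly}$ calls, the optimal ratio is $\Theta(\ln^2N/(\ln\ln N)^3)$.*
2. *For fixed $\epsilon>0$ and $(\ln N)^{1/2+\epsilon}\le k\le\ln N/\ln\ln N$, the optimal ratio with $N^{1/k}\,\mathrm{poly}$ calls is $\Theta(k^2/\ln k)$.*
3. *Ratio $O(\ln(\alpha N))$ requires $\exp(\Omega(\sqrt{\ln N/\ln\ln N}))$ calls, and $\exp(\sqrt{\ln N})\,\mathrm{poly}$ calls suffice.*

*Proof.* For part 2, Theorem 1 gives the upper bound because $\ln(2k^2/\ln N)=\Theta(\ln k)$ in this range. On the instances of Theorem 3, any fixed polynomial is at most $\ln^CN\le N^{C/k}$ for some constant $C$. Applying that theorem with $k/(C+1)$ gives the lower bound. Part 1 is the case $k=\ln N/\ln\ln N$.

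For part 3, apply Theorem 3 with $k$ a large constant multiple of $\sqrt{\ln N\ln\ln N}$, and Theorem 1 with $k=\sqrt{\ln N}$. ∎

### 6.2 Ambiguous Responses

Both of our algorithms rely on an unexpected response shrinking the version space. This can fail when a hypothesis permits several responses, and the number of hidden levels is then no longer bounded by $\ln N$.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for all large $N$ and $\ln^CN\le n\le N$. Every algorithm making at most $N/n$ calls has ratio at least $n^{1-\epsilon}$, even with unit costs, binary responses and $\alpha\le n$.*

*Proof.* Let $L=\lceil2/\epsilon\rceil$, $C=4L/\epsilon$ and $d=\lceil4\log_2N\rceil$. Let $\Delta$ be the largest integer with $40L(d\Delta)^L\le n$. Put $m=\Delta^L$ and $\alpha=m+1$. Every hypothesis permits both responses to every question.

*The instance.* Take a complete $\Delta$-ary tree of depth $L$ with leaves $1,\dots,m$ from left to right. Let $U_v$ be the interval of leaves below a node $v$. Each non-root node has $d$ *rows*, each a set of $2|U_v|$ pairs.

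- At a leaf, a row is $\{(q,0),(q,1)\}$ for a single question $q$.
- At an internal node, a row consists of the pairs $(q,1)$ for $2|U_v|$ distinct questions.

Different rows use different questions. This takes at most $2dLm\le n$ questions, and we pad $Q$ to size $n$.

Choose a *secret* pair in each row, uniformly and independently. Let $T$ be the table that agrees with the secret pairs and answers $0$ elsewhere. Let $W_v$ consist of the pairs $(q,1-T(q))$ for the questions of node $v$. Every non-secret pair in a row of $v$ lies in $W_v$. Also choose $z\in Q$ uniformly.

For each leaf $j$, and each way to select one row from each of the $L$ non-root nodes whose intervals contain $j$, create an active hypothesis of level $j$. Its trigger is the union of the selected rows and of all $W_v$ with $\max U_v<j$.

The target has level $m+1$ and trigger $(\{z\}\times\{0,1\})\cup\bigcup_vW_v$. There are $K=md^L+1\le n/20$ active hypotheses. Give them uniformly random distinct names and make the other hypotheses idle. The adversary responds according to $T$, so the target is covered only when $z$ is asked.

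*The optimal cost.* Descend from the root, keeping every level $j\le m$ outside the current interval covered. If the children of the current node are leaves, ask all their questions. This meets all their rows and covers their levels.

Otherwise visit the children $v$ from left to right, asking the $d$ secret questions of each. If all responses are $1$, every row of $v$ is met, so the levels in $U_v$ are covered and we move on. If a response is $0$, it meets $W_v$ and covers every level to the right of $U_v$, and we descend into $v$. At the end ask $z$. This works for all responses, so $\mathrm{OPT}\le\Delta Ld+1$.

We show that an algorithm stopped after $\tau=dm/40$ questions succeeds with probability less than $1/5$. This suffices, because
$$\frac\tau{\mathrm{OPT}}\ge\frac{\Delta^{L-1}}{80L}\ge\frac{n^{1-1/L}}{O(\ln N)^L}\ge n^{1-\epsilon}.$$

*The simulated run.* A row of $v$ is *exposed* once its secret pair is received or $|U_v|$ of its questions have been asked. A node is *unlocked* once at least $d/2$ of its rows are exposed. Let $i$ be the first leaf that lies in the interval of no unlocked node, and end the run if there is none. Call $v$ *passed* if $\max U_v<i$.

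Define $I'$ by making all levels above $i$ idle. The view now consists of the coins, the random orders, the responses, the secrets of passed nodes, and the names assigned to levels at most $i$. It determines every simulated answer. Given the view, the names of higher levels are uniform among the unused names. The secrets in unexposed rows of nodes not yet passed are independent, and each is uniform over more than $|U_v|$ pairs.

*Exceptions.* The first exception requires returning the name of an active hypothesis above level $i$. This has probability at most $K/N$ per call, and at most $K/n\le1/20$ in total.

For the second, suppose $S$ is complete in $I'$ but a hypothesis $h$ of level $j>i$ is live in $I$. Then $S$ avoids $W_v$ whenever $\max U_v<j$. So it covers each hypothesis of level $i$ through a selected row. All selections occur, so $S$ must meet every row of some node $v$ with $i\in U_v$.

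If $j\in U_v$, then $S$ would cover $h$. Hence $\max U_v<j$, and $S$ avoids $W_v$. It follows that $S$ contains exactly the secret pair from each row of $v$. This node is locked and not passed, so the probability of this is at most $2^{-d/2}\le N^{-2}$. Summing over the $L$ choices of $v$ and over all calls gives at most $L/N$.

*Progress.* Award $|U_v|$ points whenever a row of a node $v$ that is not passed becomes exposed. A question in an unexposed row of such a node finds the secret with probability at most $1/|U_v|$. Exposing the row otherwise takes $|U_v|$ questions. The expected score is therefore at most $2\tau$.

Suppose the run ends for lack of a leaf $i$. For each leaf, consider the first node containing it to be unlocked. This node was not passed before then, so it earned at least $d|U_v|/2$ points. The intervals of these nodes cover all leaves, so the score is at least $dm/2$. This has probability at most $4\tau/(dm)=1/10$.

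The simulated run is independent of $z$ and asks it with probability at most $\tau/n\le1/80$. The true run therefore succeeds with probability at most $1/20+L/N+1/10+1/80<1/5$. ∎

On these instances the greedy algorithm with full access to $H$ has ratio $O(\ln N)$. Taking $n=\lceil\ln^CN\rceil$ shows that it cannot be approximated from any polynomial number of samples, or even from $N^{0.99}$ of them.

## 7 Future Work

The algorithm that matches Theorem 3 is efficient only in oracle calls. For $\alpha\le N$, our polynomial time algorithm is within a factor $O((\ln\ln N)^2)$ of the optimal ratio, and we do not know whether this factor can be removed. Our bounds also leave the exact tradeoff open for $k\le(\ln N)^{1/2+o(1)}$.

The lower bounds concern algorithms that learn about the objectives only through the oracles. Particular classes may allow more, such as sampling directly from the live hypotheses. It would be useful to know which natural families of target groups and influence functions do.

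## References

1. I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
2. N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 52, 1996.
3. N. Bshouty, S. Goldman, T. Hancock and S. Matar. Asking questions to minimize errors. *JCSS*, 52, 1996.
4. K. Chandrasekaran, R. Karp, E. Moreno-Centeno and S. Vempala. Algorithms for implicit hitting set problems. In *SODA*, 2011.
5. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 42, 1995.
6. D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.
7. A. Gonen, S. Sabato and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *JMLR*, 14, 2013.
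8. A. Guillory and J. Bilmes. Interactive submodular set cover. In *ICML*, 2010. arXiv:1002.3345.
9. A. Gupta and R. Levin. The online submodular cover problem. In *SODA*, 2020.
10. E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.
11. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.
12. M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.
13. L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.
14. J. Yuan and S. Tang. Worst-case adaptive submodular cover. In *AAMAS*, 2023.
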